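\documentclass[reqno,11pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\sq}{sq}
\newcommand{\eqd}{\stackrel{\mathcal{D}}{=}}

\begin{document}
\title{A two-station queue with dependence beyond L\'evy processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the alternating two-station queue in which a service of length $t$ is followed by a preparation time with transform $\chi(s)\e^{-t\psi(s)}$. The standard examples come from L\'evy processes. We ask which exponents $\psi$ can occur when the distributions are light-tailed. If negative values are allowed, they are exactly those satisfying $\re\psi(z)\geqslant\psi(\re z)$ in a strip around the imaginary axis. For non-negative preparation times and rational $\psi$, the exact condition is the same inequality in a half-plane $\re z>-\varepsilon$, together with $\psi\geqslant0$ on the positive axis; $\chi$ can then be taken rational. The criterion extends to non-rational $\psi$ whose second derivative decays at most polynomially along the positive axis. Finally, for exponential service times we compare with the independent system having the same marginals. Dependence through an increasing L\'evy process never lengthens the mean wait, but we construct a rational pair $(\chi,\psi)$ that does. In Lindley's queue no rational pair does.
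\end{abstract}

\section{Introduction}\label{s:intro}
One server attends two stations in strict rotation. Neither station ever runs out of customers, but a customer can be served only after a preparation phase. This phase does not occupy the server, and it begins when the previous customer at the same station leaves. Write $A_n$ and $B_n$ for the service time and the preparation time of the $n$-th customer. The time $W_n$ that the server spends waiting for this customer satisfies
\begin{equation}\label{eq:rec}
W_{n+1}=(B_{n+1}-A_n-W_n)^+,\qquad n\geqslant1.
\end{equation}

The recursion was introduced in \cite{park} for a picker working at two carousels; see \cite{vlasiou} for its general theory. Vlasiou, Adan and Boxma~\cite{vab} solved it under two kinds of dependence. In the second kind, the pairs $(A_n,B_{n+1})$ are independent copies of a pair $(A,B)$, where $A$ is exponential and
\begin{equation}\label{eq:dep}
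\E[\e^{-sB}\mid A=t]=\chi(s)\,\e^{-t\psi(s)},\qquad t\geqslant0,
\end{equation}
with $\chi$ and $\psi$ rational. Boxma and Comb\'e~\cite{bc} had used this structure for Lindley's recursion, assuming that $\psi$ is the exponent of an increasing L\'evy process. In that case $B$ is a set-up time plus the value of the process at time $A$. It is pointed out in \cite{vab} that the analysis of \eqref{eq:rec} does not use this assumption. Nevertheless, every example given there is a L\'evy process. This raises two questions. Which functions $\psi$ can occur in \eqref{eq:dep}? And does the queue behave differently when $\psi$ is not a L\'evy exponent?

We answer the first question for light-tailed distributions, a restriction that is automatic when $\chi$ and $\psi$ are rational. On a vertical line, the modulus of a Laplace-Stieltjes transform is largest on the real axis. Letting $t\to\infty$ in \eqref{eq:dep} therefore gives the \emph{ridge inequality}
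\begin{equation}\label{eq:ridge}
\re\psi(s+iy)\geqslant\psi(s),\qquad y\in\R.
\end{equation}
Our main result is that this elementary necessary condition is also sufficient. If $B$ may be negative, as in the Brownian example of \cite{vab}, then a suitable $\chi$ exists precisely when \eqref{eq:ridge} holds for all $s$ near zero. If $B$ must be non-negative and $\psi$ is rational, then it exists precisely when \eqref{eq:ridge} holds for all $s$ in some interval $(-\varepsilon,\infty)$ and $\psi\geqslant0$ on $[0,\infty)$. In the latter case, for non-linear $\psi$, one can take
\begin{equation}\label{eq:chi}
\chi(s)=\Bigl(\frac{\psi''(s)}{\psi''(0)}\Bigr)^2\Bigl(\frac{\delta}{\delta+s}\Bigr)^n
\end{equation}
with $0<\delta<\varepsilon$ and $n$ large. This determines all exponents covered by \cite{vab}. For non-negative $B$ and non-rational $\psi$ we prove the same criterion under one extra condition, a polynomial lower bound on $-\psi''(s)$ as $s\to\infty$.

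The answer to the second question is yes, and here \eqref{eq:rec} differs from Lindley's recursion. For the latter, positive dependence between $A$ and $B$, in a suitably strong sense, is known to reduce the mean waiting time \cite{bbr,muller}. We show that every rational pair with $B\geqslant0$ and $\psi\not\equiv0$ has this effect in Lindley's queue. In the two-station queue, an increasing L\'evy process never raises the mean waiting time, but some rational pairs with $B\geqslant0$ and $\cov[A,B]>0$ do.

Transforms of the form \eqref{eq:dep} also define the compound autoregressive models of time series analysis \cite{dgj}. We know of no earlier characterisation of the possible exponents, there or in queueing theory. That signed L\'evy measures can produce probability distributions is classical. L\'evy~\cite{levy} found polynomials with a negative coefficient whose exponentials have none; see \cite{lo} for ridge functions and \cite{lps} for the modern theory of quasi-infinitely divisible laws. Isolated non-L\'evy instances of \eqref{eq:dep} can be read off from Mehler's formula, and we use one in Section~\ref{s:wait}.

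The closest general results concern high powers of a polynomial. De Angelis~\cite{deangelis} characterised the polynomials whose high powers have positive coefficients, and Michelen and Sahasrabudhe~\cite{ms} did so for non-negative coefficients. Their criteria combine a \emph{strict} ridge inequality with conditions on the coefficients. We follow them in using the saddle-point method, and the high power in \eqref{eq:chi} plays the role of the multiplier in P\'olya's theorem \cite{polya}. Here, however, a single $\chi$ has to work for all $t\geqslant0$, and \eqref{eq:ridge} may hold with equality, to high order, away from the real axis. The new ingredient is that the factor $(\psi'')^2$ controls all such secondary peaks at once (Lemma~\ref{l:peaks}).

In Section~\ref{s:adm} we prove the characterisation, first for rational and then for general exponents, and we give three examples. Section~\ref{s:wait} treats the mean waiting time for the two recursions.

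\section{Admissible dependence structures}\label{s:adm}
We begin with the definitions and the necessary conditions. The \emph{transform} of a distribution $F$ on $\R$ is $\int\e^{-zx}\dd F(x)$. Throughout, $\psi$ is analytic near the origin, is real on the real axis, and satisfies $\psi(0)=0$. We call the pair $(\chi,\psi)$ \emph{admissible} if $\chi$ is analytic near the origin and, for every $t\geqslant0$, there is a probability distribution $F_t$ whose transform is finite and equal to $\chi\e^{-t\psi}$ near the origin. We call the pair \emph{non-negative} if, in addition, every $F_t$ is concentrated on $[0,\infty)$.

Let $I$ be an open interval containing zero. We say that $\psi$ is a \emph{ridge exponent on $I$} if it extends analytically to $\{z:\re z\in I\}$ and
$$
u_\psi(s,y):=\re\psi(s+iy)-\psi(s)\geqslant0,\qquad s\in I,\ y\in\R.
$$
The letters $c$ and $C$ denote positive constants whose values may change from line to line.

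\begin{lemma}\label{l:nec}
If $(\chi,\psi)$ is admissible, then $\psi$ is a ridge exponent on $(-\varepsilon,\varepsilon)$ for some $\varepsilon>0$. If the pair is non-negative, then $\psi$ is a ridge exponent on $(-\varepsilon,\infty)$ and $\psi\geqslant0$ on $[0,\infty)$.
\end{lemma}
\begin{proof}
Let $\chi$ and $\psi$ be analytic for $|z|<\varepsilon$, and let $L_t$ be the transform of $F_t$. The transform of a positive measure is singular at each finite end point of its interval of convergence \cite[Chapter~II]{widder}. Hence every $L_t$ converges for $\re z\in I$, where $I=(-\varepsilon,\varepsilon)$ in the first case and $I=(-\varepsilon,\infty)$ in the second. In this domain the meromorphic function $L_1/L_0$ equals $(L_{1/m}/L_0)^m$ for every positive integer $m$, so it has neither zeros nor poles. Its logarithm extends $-\psi$, and $L_t=L_0\e^{-t\psi}$ throughout the domain.

The inequality $|L_t(s+iy)|\leqslant L_t(s)$ now reads $|L_0(s+iy)|\,\e^{-tu_\psi(s,y)}\leqslant L_0(s)$. Letting $t\to\infty$ gives $u_\psi\geqslant0$ outside the zeros of $L_0$, and hence everywhere. In the second case we also have $L_0(s)\e^{-t\psi(s)}\leqslant1$ for $s,t\geqslant0$, so that $\psi(s)\geqslant0$.
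\end{proof}

The next lemma is the standard local argument behind Marcinkiewicz's theorem; see \cite{lo}.

\begin{lemma}\label{l:concave}
Let $g$ be analytic in a disc with real centre $s$, real on the real axis, and not affine. If $\re g(z)\geqslant g(\re z)$ in the disc, then $g''(s)<0$.
\end{lemma}
\begin{proof}
Let $a(z-s)^k$ be the first non-zero Taylor term with $k\geqslant2$. Taking $z=s+r\e^{i\theta}$ and $r\to0$, we find that $a(\cos k\theta-\cos^k\theta)\geqslant0$ for all $\theta$. The choice $\theta=\pi/k$ gives $a<0$. If $k\geqslant3$, the choice $\theta=2\pi/k$ gives $a>0$. Thus $k=2$ and $a<0$.
\end{proof}

A linear exponent $\psi(s)=bs$ is admissible with $\chi=1$, and this pair is non-negative if $b\geqslant0$. So let $\psi$ be a non-linear ridge exponent on $I$. By Lemma~\ref{l:concave},
$$
v(s):=-\psi''(s)>0,\qquad s\in I.
$$
If $I=(-\varepsilon,\infty)$ and $\psi\geqslant0$ on $[0,\infty)$, it follows that $\psi'$ decreases to a limit $\psi'(\infty)\geqslant0$, and that
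\begin{equation}\label{eq:lin}
\psi'(\infty)s\leqslant\psi(s)\leqslant\psi'(0)s,\qquad s\geqslant0.
\end{equation}

\subsection{A positivity criterion}\label{ss:crit}
We shall invert $\chi\e^{-t\psi}$ along the vertical line through a saddle point. For large $t$, the peak of $\e^{-tu_\psi(s,y)}$ at $y=0$ has width of order $t^{-1/2}$. Other peaks may be equally high and much wider. The following lemma shows that, with the weight $|\psi''|^2$, each of them contributes at most a multiple of $t^{-1/2}$.

\begin{lemma}\label{l:peaks}
Let $\psi$ be a non-linear ridge exponent on $I$, let $\ell>0$ with $[s-3\ell,s+3\ell]\subset I$, and write $v=v(s)$. Let $y_0\in\R$, and suppose that $|\psi''|\leqslant Mv$ on the two discs of radius $3\ell$ centred at $s$ and at $s+iy_0$. Then, for all $t\geqslant0$,
$$
\sqrt{tv}\int_{y_0-\ell}^{y_0+\ell}\frac{|\psi''(s+iy)|^2}{v^2}\,\e^{-tu_\psi(s,y)}\dd y\leqslant12M^2.
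$$
\end{lemma}
\begin{proof}
Note that $M\geqslant1$, and assume that $t>0$. Put $g(\zeta)=\psi(s+\ell\zeta)/(Mv\ell^2)$, $\eta_0=y_0/\ell$ and $\tau=tMv\ell^2$. Then $|g''|\leqslant1$ on the discs of radius $3$ around $0$ and $i\eta_0$. On the second disc, the function $U(\xi,\eta)=\re g(\xi+i\eta)-g(\xi)$ is non-negative, and its Hessian has norm at most $2$.

For $|\eta-\eta_0|\leqslant1$, write $g'(i\eta)-g'(0)=p_1(\eta)+ip_2(\eta)$, and let $p$ be the modulus of this number. Then $p=|\nabla U(0,\eta)|$. As in the proof of Glaeser's inequality \cite{glaeser}, we move from $(0,\eta)$ a distance $h=\min\{p/2,2\}$ against the gradient. This gives $0\leqslant U(0,\eta)-ph+h^2$, so that $U(0,\eta)\geqslant h^2$. Therefore
$$
\e^{-\tau U(0,\eta)}\leqslant\e^{-\tau p^2/4}+\e^{-4\tau}.
$$
We have $(p_1')^2+(p_2')^2=|g''(i\eta)|^2\leqslant1$, and $|p_j''|\leqslant1/2$ by Cauchy's estimate. Let $\Phi(x)=\int_0^x\e^{-\tau r^2/4}\dd r$, so that $|\Phi|\leqslant\sqrt{\pi/\tau}$. With all integrals taken over $|\eta-\eta_0|\leqslant1$, integration by parts yields
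$$
\int(p_j')^2\e^{-\tau p_j^2/4}\dd\eta=\bigl[p_j'\Phi(p_j)\bigr]_{\eta_0-1}^{\eta_0+1}-\int p_j''\Phi(p_j)\dd\eta\leqslant3\sqrt{\pi/\tau},\qquad j=1,2.
$$
Hence
$$
\int|g''(i\eta)|^2\e^{-\tau U(0,\eta)}\dd\eta\leqslant6\sqrt{\pi/\tau}+2\e^{-4\tau}\leqslant12/\sqrt\tau.
$$
The quantity in the lemma is $\sqrt{tv}\,M^2\ell$ times this integral, and so it is at most $12M^{3/2}$.
\end{proof}

We look for $\chi$ in the form
\begin{equation}\label{eq:chin}
\chi_n(z)=\bigl(\psi''(z)/\psi''(0)\bigr)^2\,\e^{-n\phi(z)}.
\end{equation}
Here $\delta>0$, and $\phi$ is one of the following functions, each with its own interval $J$:
\begin{align*}
\phi_1(z)&=\log(1+z/\delta), & \phi_2(z)&=\phi_1(z)+\sqrt{z+\delta}-\sqrt\delta, & J&=(-\delta,\infty);\\
\phi_3(z)&=\log(1-z^2/\delta^2), & \phi_4(z)&=\phi_3(z)-z^2, & J&=(-\delta,\delta).
\end{align*}
For $s\in J$, let $d=d(s)$ be the distance from $s$ to $\R\setminus J$, and let $w=w(s)=-\phi''(s)$. The following facts are checked term by term. We have $w\geqslant d^{-2}$, and $|\phi''(z)|\leqslant4w$ for $|z-s|\leqslant d/2$. Moreover, $u_\phi(s,y)$ is increasing in $|y|$, and
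\begin{equation}\label{eq:uphi}
u_\phi(s,y)\geqslant\tfrac12\log(1+y^2/d^2)\quad\text{for all }y,\qquad u_\phi(s,y)\geqslant wy^2/4\quad\text{for }|y|\leqslant d/6.
\end{equation}
The last bound holds because $-\re\phi''(s+iy)\geqslant w/2$ in that range.

\begin{lemma}\label{l:crit}
Let $(\phi,J)$ be one of the four choices above, and let $\psi$ be a non-linear ridge exponent on $J$. If $J$ is unbounded, assume also that $\psi\geqslant0$ on $[0,\infty)$. For each $s\in J$ choose $\ell=\ell(s)\in(0,d/6]$, and put
$$
M_k(s)=\frac1{v(s)}\max\bigl\{|\psi''(z)|:|\re z-s|\leqslant3\ell,\ |\im z|\leqslant(k+3)\ell\bigr\},\qquad k\geqslant0.
$$
Suppose that, for some $m\geqslant2$,
\begin{equation}\label{eq:cond}
\inf_{s\in J}w\ell^2>0\qquad\text{and}\qquad S:=\sup_{s\in J}\sum_{k=0}^\infty M_k(s)^2\,\e^{-mu_\phi(s,k\ell)}<\infty.
\end{equation}
Then $(\chi_n,\psi)$ is admissible for all sufficiently large $n$. If $J$ is unbounded, this pair is non-negative.
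\end{lemma}
\begin{proof}
Let $n\geqslant2m$. By \eqref{eq:cond} and the monotonicity of $u_\phi$, we have $|\psi''(s+iy)|^2\e^{-mu_\phi(s,y)}\leqslant Sv(s)^2$ for all $y$. Together with \eqref{eq:uphi} and the ridge inequality, this gives
\begin{equation}\label{eq:decay}
\bigl|\chi_n(s+iy)\e^{-t\psi(s+iy)}\bigr|\leqslant\frac{S\chi_n(s)\e^{-t\psi(s)}}{1+y^2/d^2}.
\end{equation}
Therefore
$$
f_t(x)=\frac1{2\pi}\int_{\R}\chi_n(s+iy)\,\e^{-t\psi(s+iy)}\,\e^{(s+iy)x}\dd y
$$
is well defined. It is real by conjugate symmetry, and by Cauchy's theorem it does not depend on $s\in J$. We show that, for large $n$, it is non-negative for all $t\geqslant0$ and all $x$.

Put $h=t\psi+n\phi$, $\sigma^2=-h''(s)=tv+nw$, and $R(y)=h(s+iy)-h(s)-iyh'(s)$. Then $f_t(h'(s))$ is a positive multiple of
\begin{equation}\label{eq:saddle}
\sigma\int_\R\Bigl(\frac{\psi''(s+iy)}{\psi''(s)}\Bigr)^2\e^{-R(y)}\dd y.
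\end{equation}
We claim that \eqref{eq:saddle} tends to $\sqrt{2\pi}$ as $n\to\infty$, uniformly in $s\in J$ and $t\geqslant0$.

Let $\ell_1=\ell/\max\{5,1+\sqrt S\}$. Since $M_0\leqslant\sqrt S$, Schwarz's lemma on the disc $|z-s|\leqslant\ell$ shows that
$$
\Bigl|\frac{\psi''(s+iy)}{\psi''(s)}-1\Bigr|\leqslant\frac{|y|}{\ell_1}\quad\text{and}\quad\Bigl|\frac{\phi''(s+iy)}{\phi''(s)}-1\Bigr|\leqslant\frac{|y|}{\ell_1},\qquad|y|\leqslant\ell_1.
$$
Hence $|R(y)-\sigma^2y^2/2|\leqslant\sigma^2|y|^3/(6\ell_1)$ in this range. In the variable $\eta=\sigma y$, the integrand is bounded by $4\e^{-\eta^2/3}$ for $|\eta|\leqslant\sigma\ell_1$, and it tends to $\e^{-\eta^2/2}$ as $\sigma\ell_1\to\infty$. By \eqref{eq:cond}, $\sigma\ell_1\geqslant c\sqrt n$. So the part of \eqref{eq:saddle} with $|y|\leqslant\ell_1$ tends to $\sqrt{2\pi}$ uniformly.

If $|y|>\ell_1$ and $k\ell\leqslant|y|\leqslant(k+1)\ell$, then \eqref{eq:uphi} and $n\geqslant2m$ give
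$$
\re R(y)\geqslant tu_\psi(s,y)+mu_\phi(s,k\ell)+nw\ell_1^2/8.
$$
Since $\sigma\leqslant\sqrt{tv}+\sqrt{nw}$, Lemma~\ref{l:peaks} with $y_0=k\ell$ gives
$$
\sigma\int_{k\ell}^{(k+1)\ell}\frac{|\psi''(s+iy)|^2}{v^2}\,\e^{-tu_\psi(s,y)}\dd y\leqslant M_k^2\bigl(12+\sqrt{nw\ell^2}\bigr).
$$
Summing over $k$, we see that the part of \eqref{eq:saddle} with $|y|>\ell_1$ has modulus at most
$$
2S\bigl(12+\sqrt{nw\ell^2}\bigr)\,\e^{-nw\ell_1^2/8}.
$$
This tends to zero uniformly, which proves the claim.

Thus, for large $n$, every $f_t$ is positive on $h'(J)$. If $J$ is bounded, then $h'(J)=\R$. If $J$ is unbounded, then $h'(J)=(t\psi'(\infty),\infty)$. In this case, for $x\leqslant t\psi'(\infty)$ and $s\geqslant0$, the bounds \eqref{eq:lin} and \eqref{eq:decay} give
$$
|f_t(x)|\leqslant\tfrac12S(s+\delta)\chi_n(s)\leqslant Cv(s)^2.
$$
Since $\int_0^\infty v(s)\dd s\leqslant\psi'(0)$, the infimum of the right-hand side is zero, and so $f_t(x)=0$.

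In both cases $f_t\geqslant0$. If a continuous integrable function has a non-negative Fourier transform, then that transform is integrable and the inversion formula holds \cite[Corollary~I.1.26]{sw}. Applying this on each line $\re z=s$, we find that $f_t$ has transform $\chi_n\e^{-t\psi}$ for $\re z\in J$. The value at $z=0$ is one, so $f_t$ is a probability density.
\end{proof}

\subsection{Rational exponents}\label{ss:rat}
We can now describe the exponents that occur in the model of \cite{vab}.

\begin{theorem}[Rational exponents]\label{t:rat}
Let $\psi$ be a non-linear real rational function with $\psi(0)=0$.
\begin{enumerate}
\item[(i)] There is a non-negative admissible pair $(\chi,\psi)$ if and only if $\psi$ is a ridge exponent on $(-\varepsilon,\infty)$ for some $\varepsilon>0$ and $\psi\geqslant0$ on $[0,\infty)$. In that case, for each $\delta\in(0,\varepsilon)$ and all sufficiently large integers $n$, one may take for $\chi$ the rational function \eqref{eq:chi}.
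\item[(ii)] There is an admissible pair $(\chi,\psi)$ if and only if $\psi$ is a ridge exponent on $(-\varepsilon,\varepsilon)$ for some $\varepsilon>0$. In that case one may take \eqref{eq:chi} with $\delta/(\delta+s)$ replaced by $\delta^2/(\delta^2-s^2)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Necessity is Lemma~\ref{l:nec}. For sufficiency we apply Lemma~\ref{l:crit} with $\ell=d/6$. Then $w\ell^2\geqslant1/36$, and $\e^{-mu_\phi(s,k\ell)}\leqslant(1+k^2/36)^{-m/2}$ by \eqref{eq:uphi}.

For (i), take $\phi=\phi_1$. By \eqref{eq:lin}, $\psi$ grows at most linearly, so $z^p\psi''(z)$ has a finite non-zero limit at infinity for some integer $p\geqslant3$. The function $\psi''$ has no poles in $\re z\geqslant-\delta$ and no zeros on $[-\delta,\infty)$. Hence
$$
|\psi''(z)|\leqslant C|z+\varepsilon|^{-p}\quad\text{for }\re z\geqslant-\delta,\qquad v(s)\geqslant c(s+\varepsilon)^{-p}\quad\text{for }s\geqslant-\delta.
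$$
If $|\re z-s|\leqslant d/2$, then $|z+\varepsilon|\geqslant(s+\varepsilon)/2$. Thus $M_k(s)\leqslant C$ for all $k$ and $s$, and \eqref{eq:cond} holds with $m=2$.

For (ii), take $\phi=\phi_3$. Now $v$ is bounded away from zero on $[-\delta,\delta]$, and $\psi''$ grows at most polynomially in the strip $|\re z|\leqslant\delta$. Thus $M_k(s)\leqslant C(1+k)^p$ for some $p\geqslant0$, and \eqref{eq:cond} holds with $m=2p+2$.
\end{proof}

\begin{remark}
For rational $\psi$, clearing denominators turns \eqref{eq:ridge} into a polynomial inequality in two real variables. No transform has to be inverted to check it. The theorem determines which $\psi$ occur; it does not describe all functions $\chi$ that fit a given $\psi$.
\end{remark}

\subsection{General exponents}\label{ss:gen}
Rationality was used above only to control the size of $\psi''$. To a large extent, the ridge inequality provides this control by itself.

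\begin{theorem}[General exponents]\label{t:gen}
Let $\psi$ be analytic near the origin and real on the real axis, with $\psi(0)=0$.
\begin{enumerate}
\item[(i)] There is an admissible pair $(\chi,\psi)$ if and only if $\psi$ is a ridge exponent on $(-\varepsilon,\varepsilon)$ for some $\varepsilon>0$.
\item[(ii)] Let $\psi$ be a ridge exponent on $(-\varepsilon,\infty)$ with $\psi\geqslant0$ on $[0,\infty)$. If, for some $\kappa>0$,
\begin{equation}\label{eq:poly}
-\psi''(s)\geqslant s^{-\kappa}\qquad\text{for all sufficiently large }s,
\end{equation}
then there is a non-negative admissible pair $(\chi,\psi)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Necessity in (i) is Lemma~\ref{l:nec}, and we may assume that $\psi$ is non-linear. Let $\delta=\varepsilon/3$. By the ridge inequality, we can add a real constant to $\psi$ to obtain a function $\Psi$ with positive real part in $|\re z|<2\delta$. In case (ii) we can achieve this in the whole half-plane $\re z>-2\delta$, because $\psi$ is increasing on the real axis. Carath\'eodory's coefficient bound, applied on discs of radius $\delta$, gives
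\begin{equation}\label{eq:cara}
|\Psi'(z)|\leqslant2\delta^{-1}\re\Psi(z),\qquad|\Psi''(z)|\leqslant4\delta^{-2}\re\Psi(z),
\end{equation}
for $|\re z|\leqslant\delta$ in case (i) and for $\re z\geqslant-\delta$ in case (ii).

For (i), take $\phi=\phi_4$ and $\ell=d/6$. Gronwall's inequality on vertical lines and \eqref{eq:cara} show that $|\psi''(z)|\leqslant C\e^{2|\im z|/\delta}$ for $|\re z|\leqslant\delta$. Since $u_{\phi_4}=u_{\phi_3}+y^2$, we obtain
$$
M_k(s)^2\e^{-2u_\phi(s,k\ell)}\leqslant\frac{C\e^{4k\ell/\delta-2k^2\ell^2}}{1+k^2/36}\leqslant\frac C{1+k^2}.
$$
So Lemma~\ref{l:crit} applies.

For (ii), take $\phi=\phi_2$ and $\ell=\min\{d,d^{7/8}\}/6$. Since $w=d^{-2}+d^{-3/2}/4$, we have $w\ell^2\geqslant c(1+d)^{1/4}$. The function $\Psi$ maps one half-plane into another, so the Schwarz--Pick lemma gives $|\Psi(z)|\leqslant C(1+|z|)^2/(\re z+2\delta)$. By \eqref{eq:cara} and \eqref{eq:poly},
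\begin{equation}\label{eq:growth}
|\psi''(z)|\leqslant C(1+|z|)^2\quad\text{for }\re z\geqslant-\delta,\qquad v(s)\geqslant c(1+d)^{-\kappa}\quad\text{for }s\in J.
\end{equation}
For $k\geqslant1$ it follows that $M_k(s)\leqslant C(1+d)^{\kappa+2}k^2$. By \eqref{eq:uphi}, $u_\phi(s,k\ell)$ is at least $\log(k\ell/d)$ and also at least $w\ell^2/4$. Using the first bound six times and the second once, we get
$$
\sum_{k\geqslant1}M_k(s)^2\e^{-7u_\phi(s,k\ell)}\leqslant C(1+d)^{2\kappa+5}\,\e^{-c(1+d)^{1/4}}\sum_{k\geqslant1}k^{-2},
$$
which is bounded on $J$.

It remains to bound $M_0(s)$. We use a compactness argument in the spirit of the quantitative Marcinkiewicz theorems of \cite{ef,msclt}. By \eqref{eq:growth}, only large $s$ need attention. For $r\leqslant d$, let $Q_s(r)=\max_{|z-s|\leqslant r}|\psi''(z)|$. Then $M_0(s)\leqslant Q_s(d^{7/8})/v(s)$, and $Q_s(d)\leqslant Cd^{\kappa+2}Q_s(d^{7/8})$ by \eqref{eq:growth}. Between $d^{7/8}$ and $d$ the radius can be doubled $\lfloor\frac18\log_2d\rfloor$ times. So, for large $s$, there is an $r=r(s)\in[d^{7/8},d/2]$ with $Q_s(2r)\leqslant2^{8\kappa+17}Q_s(r)$. The functions
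$$
g_s(\zeta)=\frac{\psi(s+r\zeta)-\psi(s)-r\zeta\psi'(s)}{r^2Q_s(r)},\qquad|\zeta|<2,
$$
are then uniformly bounded. They satisfy $\re g_s(\zeta)\geqslant g_s(\re\zeta)$, $\max_{|\zeta|\leqslant1}|g_s''(\zeta)|=1$ and $|g_s''(0)|\leqslant1/M_0(s)$. If $M_0$ were unbounded, Montel's theorem would give a limit $g$ that is not affine, satisfies the ridge inequality, and has $g''(0)=0$. This contradicts Lemma~\ref{l:concave}. Hence \eqref{eq:cond} holds with $m=7$.
\end{proof}

\begin{remark}
We do not know whether \eqref{eq:poly} can be dropped. It is not necessary, as the Poisson exponent $1-\e^{-s}$ shows. However, if $\psi$ satisfies the necessary conditions of Lemma~\ref{l:nec} for a non-negative pair, then Theorem~\ref{t:gen}(ii) applies to $\psi(s)+\gamma s/(1+s)$ for every $\gamma>0$. Thus those conditions always suffice once a compound Poisson term of arbitrarily small rate has been added.
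\end{remark}

\subsection{Examples}\label{ss:ex}
\noindent\textbf{First example.} For $b>0$, replace the L\'evy density by the oscillating function $b^{-1}\e^{-x}\sin bx$. This gives
$$
\psi(s)=\int_0^\infty(1-\e^{-sx})\,\frac{\e^{-x}\sin bx}b\dd x=\frac1{1+b^2}-\frac1{(1+s)^2+b^2},
$$
which is not a L\'evy exponent for any $b$. With $p=1+s$ we have
$$
u_\psi(s,y)=\frac{y^2\,(3p^2-b^2+y^2)}{(p^2+b^2)\,|(p+iy)^2+b^2|^2}.
$$
By Theorem~\ref{t:rat}, $\psi$ belongs to a non-negative admissible pair if and only if $b<\sqrt3$.

\medskip
\noindent\textbf{Second example.} Under \eqref{eq:dep}, the $k$-th conditional cumulant of $B$ is affine in $t$, with slope $b_k=(-1)^{k-1}\psi^{(k)}(0)$. For an increasing L\'evy process these slopes obey moment inequalities, such as $b_k\geqslant0$ and $b_2b_4\geqslant b_3^2$. In contrast, for any $K\geqslant3$, any $b_1,b_2>0$ and \emph{arbitrary} real $b_3,\dots,b_K$, there is a non-negative rational pair with these slopes.

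To see this, match $b_1$ and $b_2$ by $\psi_0(s)=\gamma s/(\mu+s)$ with $\gamma,\mu>0$. For $0<\eta\leqslant\min\{1,\mu\}$ put
$$
\psi(s)=\psi_0(s)+\eta^3g(s/\eta),\qquad g(\zeta)=\sum_{k=3}^Kc_k\frac{\zeta^k}{(1+\zeta)^{k+1}}.
$$
Matching $b_3,\dots,b_K$ prescribes $g^{(k)}(0)$ as a constant times $\eta^{k-3}$. This is a triangular system for the $c_k$, and its solution stays bounded as $\eta\to0$. Thus $|g(\zeta)|\leqslant C|1+\zeta|^{-1}$ and $|g''(\zeta)|\leqslant C|1+\zeta|^{-3}$ for $\re\zeta\geqslant-1/2$. For $s>-\eta/2$ we obtain
$$
|u_\psi-u_{\psi_0}|\leqslant C\eta^4\min\Bigl\{\frac{y^2}{(\eta+s)^3},\frac1{\eta+s}\Bigr\},\qquad
u_{\psi_0}\geqslant\frac{\gamma\mu}2\min\Bigl\{\frac{y^2}{(\mu+s)^3},\frac1{\mu+s}\Bigr\}.
$$
Since $(\mu+s)/(\eta+s)\leqslant2\mu/\eta$, it follows that $|u_\psi-u_{\psi_0}|\leqslant C\eta\,u_{\psi_0}$. For small $\eta$, therefore, $\psi$ is a ridge exponent on $(-\eta/2,\infty)$. It is concave and bounded on $[0,\infty)$, hence non-negative there, and Theorem~\ref{t:rat}(i) applies.

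\medskip
\noindent\textbf{Third example.} The factor $(\psi'')^2$ cannot simply be deleted from \eqref{eq:chin}. Take $\psi(s)=-s^2(1+s^2)^4$, so that $\psi(iy)=P(y):=y^2(1-y^2)^4$. Near $(s,y)=(0,0)$ we have $u_\psi=y^2(1+o(1))$, and near $(0,\pm1)$ we have $u_\psi=P(y)+s^2(1+o(1))$. As $|y|\to\infty$, $u_\psi\sim y^{10}$ uniformly in $|s|\leqslant1$. By compactness, $\psi$ is a ridge exponent on some interval $(-\varepsilon,\varepsilon)$, so it belongs to an admissible pair.

For any such pair, $\varphi_t(y)=|\chi(iy)|^2\e^{-2tP(y)}$ is a characteristic function. The kernel $(1-2|y|)^+$ has a non-negative Fourier transform, and hence
$$
\int\varphi_t(1+y)(1-2|y|)^+\dd y\leqslant\int\varphi_t(y)(1-2|y|)^+\dd y=O(t^{-1/2}),\qquad t\to\infty.
$$
If $\chi(i)\neq0$, the left-hand side is of order $t^{-1/4}$. So every possible $\chi$ vanishes at $i$. In particular, $\chi$ is never the transform of an infinitely divisible law.

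\section{The mean waiting time}\label{s:wait}
In this section $A$ is exponential with rate $\lambda$, and $B$ is given by \eqref{eq:dep} for a non-negative admissible pair. All moments of $B$ are then finite, and, as computed in \cite{vab},
$$
\E[B]=\psi'(0)/\lambda-\chi'(0),\qquad\cov[A,B]=\psi'(0)/\lambda^2.
$$
To isolate the effect of dependence, we compare $X=B-A$ with $\widetilde X=B-\widetilde A$, where $\widetilde A$ is distributed as $A$ and is independent of $B$.

\subsection{The two-station queue}\label{ss:two}
Let $W$ and $\widetilde W$ be steady-state waiting times for \eqref{eq:rec} in the two systems. That is, $W\eqd(X-W)^+$ and $\widetilde W\eqd(\widetilde X-\widetilde W)^+$, where $W$, $\widetilde W$ and the pair $(X,\widetilde X)$ are taken independent. Solutions exist because the recursion is continuous and $W_n\leqslant B_n$; see also \cite{vlasiou}.

Since $\widetilde W\geqslant0$, we have $\E[(X-W-\widetilde W)^+]=\E[(W-\widetilde W)^+]$. Subtracting the corresponding identity for $\widetilde X$ gives
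\begin{equation}\label{eq:ident}
\E[W]-\E[\widetilde W]=\E[(X-W-\widetilde W)^+]-\E[(\widetilde X-W-\widetilde W)^+].
\end{equation}
This argument applies to any two integrable inputs. In particular, all steady-state solutions for a given input have the same mean, and this mean is $1$-Lipschitz in the input with respect to the $L^1$ distance.

\begin{theorem}[Effect of dependence]\label{t:wait}
\begin{enumerate}
\item[(i)] If $\psi$ is the exponent of an increasing L\'evy process, then $\E[W]\leqslant\E[\widetilde W]$.
\item[(ii)] There are a rate $\lambda$ and a non-negative admissible pair of rational functions for which $\cov[A,B]>0$ and $\E[W]>\E[\widetilde W]$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $H(t,y)=\p[B>y\mid A=t]$. We use the identity
$$
(B-A-x)^+=\int_0^\infty\mathbf 1_{[A\leqslant r]}\mathbf 1_{[B>x+r]}\dd r
$$
and the lack of memory of $A$. Together with \eqref{eq:ident}, they give
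\begin{equation}\label{eq:delta}
\E[\widetilde W]-\E[W]=\E[\Delta(W+\widetilde W)],\qquad
\Delta(x)=\int_0^\infty\e^{-\lambda r}\,\E\bigl[H(A+r,x+r)-H(A,x+r)\bigr]\dd r.
\end{equation}
In case (i), $H$ is non-decreasing in $t$, so $\Delta\geqslant0$. We prove (ii) in four steps.

\medskip
\noindent\emph{Step 1: a lattice model.} Mehler's formula for the Hermite polynomials $\mathsf H_n$ \cite{szego} states that
$$
\sum_{n=0}^\infty\frac{\mathsf H_n(x)^2}{2^nn!}\,\zeta^n=(1-\zeta^2)^{-1/2}\exp\Bigl(\frac{2x^2\zeta}{1+\zeta}\Bigr),\qquad x\in\R,\ |\zeta|<1.
$$
Let $0<a<1$ and $a^2<q<1$. Put $\zeta=az$ and $2x^2=t(1+a)/a$, and multiply by $(1-a^2z^2)^{-1/2}$ and by $(1-a^2z^2)/(1-qz^2)$. Both factors have non-negative Taylor coefficients. After normalising, we see that
\begin{equation}\label{eq:pgf}
\E[z^N\mid A=t]=\frac{1-q}{1-qz^2}\exp\Bigl(-t\,\frac{1-z}{1+az}\Bigr)
\end{equation}
defines a distribution on the non-negative integers for each $t\geqslant0$. Until Step~4 we take $B=D+N$, where $D$ is exponential with mean one and independent of $(A,N)$.

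Differentiation in $t$ convolves the conditional law of $N$ with a fixed absolutely summable sequence, and $D$ has a bounded density. Hence $\partial_tH$ is bounded and Lipschitz on $[0,\infty)\times\R$. Moreover, $\partial_tH(0,y)=\E[j(y-D)]$, where $j(x)$ is the derivative of $\p[N>x\mid A=t]$ at $t=0$. We have $j(x)=0$ for $x<0$, and by \eqref{eq:pgf},
$$
\sum_{n\geqslant0}j(n)z^n=\frac{1-q}{(1-qz^2)(1+az)}=\frac{(1-q)(1-az)}{(1-qz^2)(1-a^2z^2)}.
$$
With $\sq(x)=(-1)^{\lfloor x\rfloor}$, this means that for $x\geqslant0$,
\begin{equation}\label{eq:flux}
j(x)=(1-q)\,h_{\lfloor x/2\rfloor}\Bigl(\frac{1-a}2+\frac{1+a}2\sq(x)\Bigr),\qquad
h_k=\frac{q^{k+1}-a^{2k+2}}{q-a^2}\leqslant\frac1{1-a^2}.
\end{equation}

\medskip
\noindent\emph{Step 2: short service times.} Fix $a$ and $q$, and let $\lambda\to\infty$. The Lipschitz property gives $\lambda^2\Delta(x)=\partial_tH(0,x)+O(1/\lambda)$, uniformly in $x$. Both $X$ and $\widetilde X$ converge in distribution to $Y=D+2G$, where $G$ is independent of $D$ and $\p[G\geqslant k]=q^k$ for $k=0,1,\dots$. The laws of $W$ and $\widetilde W$ are tight, and every limit point solves $V\eqd(Y-V)^+$.

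This equation has exactly one solution. Indeed, let $T_y(x)=(y-x)^+$. If $y_1,y_3\geqslant0$ and $y_2>y_1+y_3$, then $T_{y_1}\circ T_{y_2}\circ T_{y_3}$ vanishes on $[0,\infty)$. In a sequence $Y_1,Y_2,\dots$ of independent copies of $Y$, this pattern occurs infinitely often. So $T_{Y_i}\circ\dots\circ T_{Y_n}(x)$ is, for large $n$, equal to a random variable $V_i$ that depends neither on $n$ nor on $x\geqslant0$. The solution is $V=V_1$. By \eqref{eq:delta},
\begin{equation}\label{eq:limit}
\lim_{\lambda\to\infty}\lambda^2\bigl(\E[\widetilde W]-\E[W]\bigr)=\E[j(V+V'-D)],
\end{equation}
where $V'$ is a copy of $V$, and $V$, $V'$ and $D$ are independent.

\medskip
\noindent\emph{Step 3: the sign of the limit.} Write $q=\e^{-\theta}$ and $Y_i=D_i+2\lfloor E_i/\theta\rfloor$, where all $D_i$ and $E_i$ are independent exponentials with mean one. Construct $\xi_i$ from the sequence $\{E_i\}$ in the same way as $V_i$ is constructed from $\{Y_i\}$, so that $\xi_i=(E_i-\xi_{i+1})^+$. Let $K=\min\{k\geqslant0:\xi_{k+1}=0\}$ and $e_k=\E[\e^{-\xi_1};K=k]$. Conditioning on $E_2,E_3,\dots$ shows that $\p[K=k+1]=e_k$ and that, given $K=k+1$, the variable $\xi_1$ is exponential with mean one. Thus $e_{k+1}=e_k/2$. Since $e_0=\p[K=0]$ and the probabilities sum to one, we find that $e_k=2^{-k}/3$.

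Now let $\theta\to0$. Then $\theta Y_i/2\to E_i$. Each occurrence of the pattern of Step~2 in $\{E_i\}$ is also an occurrence in $\{Y_i\}$ for small $\theta$, so $\theta V_i/2\to\xi_i$ for every $i$. Almost surely $E_i\neq\xi_{i+1}$ for all $i$. Hence, almost surely, for all small $\theta$ we have $V_1,\dots,V_K>0$ and $V_{K+1}=0$. It follows that
$$
V=\sum_{i=1}^K(-1)^{i-1}Y_i\equiv U_K\pmod2,\qquad\text{where}\quad U_k=\sum_{i=1}^k(-1)^{i-1}D_i.
$$
We use primes for the corresponding variables of $V'$. If $K=K'=0$, then $j(V+V'-D)=0$ for small $\theta$. Otherwise $\xi_1+\xi_1'>0$, and the factor $h$ in \eqref{eq:flux} tends to $\e^{-\xi_1-\xi_1'}/(1-a^2)$. By bounded convergence,
\begin{equation}\label{eq:sum}
\lim_{q\to1}\frac{1-a^2}{1-q}\,\E[j(V+V'-D)]=\frac19\sum_{(k,k')\neq(0,0)}2^{-k-k'}\Bigl(\frac{1-a}2+\frac{1+a}2\,\E[\sq(U_k+U'_{k'}-D)]\Bigr).
\end{equation}

Let $\Sigma_m$ be a sum of $m$ independent copies of $D_1-D_2$, independent of $D$, and let $\beta_m=\E[\sq(D+\Sigma_m)]$. Almost everywhere, $\sq$ is odd and equals the boundedly convergent series $\frac4\pi\sum_{n\text{ odd}}n^{-1}\sin(n\pi x)$. Therefore
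$$
\beta_m=4\sum_{n=1,3,5,\dots}(1+n^2\pi^2)^{-m-1}>0.
$$
If $k+k'$ is odd, then $U_k+U'_{k'}-D$ is symmetric, and the expectation in \eqref{eq:sum} vanishes. Suppose that $k+k'=2m$ with $m\geqslant1$. For the $m$ pairs with $k$ odd, this variable is distributed as $\Sigma_m+D$ and the expectation is $\beta_m$. For the $m+1$ pairs with $k$ even, it is distributed as $\Sigma_m-D$ and the expectation is $-\beta_m$. So \eqref{eq:sum} equals
$$
\frac1{18}\Bigl(3(1-a)-(1+a)\sum_{m\geqslant1}4^{-m}\beta_m\Bigr)\leqslant\frac1{18}\Bigl(3(1-a)-\frac{1+a}{(1+\pi^2)^2}\Bigr).
$$
This is negative for $a=0.999$. We fix this $a$, then $q$ so close to one that \eqref{eq:limit} is negative, and then $\lambda$ so large that $\E[W]>\E[\widetilde W]$.

\medskip
\noindent\emph{Step 4: rational transforms.} Replace $B=D+N$ by $D+C_1+\dots+C_N$, where the $C_i$ are Erlang variables with $p$ phases and mean one, independent of each other and of everything else. This changes $B$ by at most $\sqrt{\E[N]/p}$ in $L^1$. By the Lipschitz property following \eqref{eq:ident}, the inequality $\E[W]>\E[\widetilde W]$ persists for large $p$. The new preparation time satisfies \eqref{eq:dep} with
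$$
\chi(s)=\frac1{1+s}\cdot\frac{1-q}{1-qz^2},\qquad\psi(s)=\frac{1-z}{1+az},\qquad z=\Bigl(\frac p{p+s}\Bigr)^p.
$$
Both functions are rational, and $\psi'(0)=1/(1+a)>0$.
\end{proof}

\begin{remark}
The construction settles the sign of the effect only. The increase that it produces is small, and we have not determined how large the increase can be.
\end{remark}

\subsection{Lindley's recursion}\label{ss:lindley}
Now read $A$ as an interarrival time and $B$ as a service time, and assume that $\rho=\lambda\E[B]<1$. Let $L\eqd(L+X)^+$ and $\widetilde L\eqd(\widetilde L+\widetilde X)^+$ be the steady-state solutions of Lindley's recursion, with independent summands on the right-hand sides. For L\'evy exponents, this kind of dependence was analysed in \cite{bc}. The ridge inequality is enough to carry through the usual computation of the mean, and it rules out the behaviour found in Theorem~\ref{t:wait}(ii).

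\begin{theorem}[Lindley's recursion]\label{t:lindley}
Let $(\chi,\psi)$ be a non-negative admissible pair of rational functions with $\psi\not\equiv0$ and $\rho<1$. Then the equation $r=\lambda+\psi(r)$ has exactly one root with positive real part. This root is real, and
$$
\E[\widetilde L]-\E[L]=\frac1\lambda\Bigl(\frac{\psi'(0)}{1-\rho}-\frac{\psi(r)}r\Bigr)>0.
$$
\end{theorem}
\begin{proof}
The bounds \eqref{eq:lin}, which are trivial for linear $\psi$, give $0<\psi'(0)\leqslant\rho<1$ and show that a real root $r>0$ exists. By Lemma~\ref{l:nec}, the function $\lambda+\psi$ maps the right half-plane into its proper subset $\re z\geqslant\lambda$. By Schwarz's lemma, $r$ is its only fixed point there, and $|\psi'(r)|<1$. Hence the rational function
$$
\E[\e^{-sX}]=\frac{\lambda\chi(s)}{\lambda+\psi(s)-s},
$$
which is bounded on the imaginary axis, has a simple pole at $r$ and no other pole in the right half-plane. By partial fractions, $X$ has a density proportional to $\e^{rx}$ on $(-\infty,0)$.

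Consequently, the idle time $Z=\max\{0,-L-X\}$ is exponential with rate $r$ given that it is positive, so $\E[Z^2]=2\E[Z]/r$. All moments of $L$ are finite, because those of $X$ are \cite[Chapter~X]{asmussen}. Taking first and second moments in $(L+X)^+-Z=L+X$, we obtain
$$
\E[L]=\frac{\E[X^2]}{-2\E[X]}-\frac1r.
$$
The same formula holds for $\widetilde L$, with $\widetilde X$ and $\lambda$ in place of $X$ and $r$. Now $\E[X]=\E[\widetilde X]=-(1-\rho)/\lambda$, $\E[\widetilde X^2]-\E[X^2]=2\psi'(0)/\lambda^2$, and $1/\lambda-1/r=\psi(r)/(\lambda r)$. This gives the stated expression. It is positive because $\psi(r)/r\leqslant\psi'(0)$ and $\rho>0$.
\end{proof}

Thus, in Lindley's queue, the change in the mean is determined by the load and by the values of $\psi$ on the real axis, where every admissible exponent is concave. The two-station queue also responds to oscillations in the conditional law of $B$, and outside the L\'evy class these can reverse the effect of a positive correlation.

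\end{document}
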